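# Seven interlaced populations: computing displacement with symmetric tuning curves forces the triangular grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou proposed that grid cells compute a small displacement from the change in their firing rates alone, using four shifted populations in the plane and six in space. He suggested that the need to interlace these populations explains the triangular grid. We study his architecture, in which one periodic tuning curve is shifted by the cosets of its lattice in a finer lattice.

We prove that with four such populations in the plane, or six in space, every continuous tuning curve confuses some step with the opposite step. For centrally symmetric tuning curves the same happens with any number of populations below $2d+3$ in $d$ dimensions. In the plane this bound is tight: seven populations admit a smooth symmetric tuning curve from which every sufficiently small displacement is computed exactly, by a Lipschitz decoder.

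It follows that, for symmetric tuning curves, exactly one interlaced arrangement in the plane can compute displacement, up to similarity. It has seven populations, each on a triangular lattice. In three dimensions, by contrast, a continuum of interlaced arrangements works.

## 1 Introduction

The firing fields of a grid cell form a triangular lattice [4], and such cells are thought to help an animal keep track of its location by adding up small displacements. A circuit that measures these displacements should not need to know the location already. How many populations of cells does such a circuit require, and does the answer say anything about the lattice?

Papadimitriou [9] approached this question by counting unknowns. Each population supplies one number, the change in its firing rate. Each dimension contributes two unknowns, one for the step and one for the location. This led him to predict four populations in the plane and six in space. He also asked that the populations be *interlaced*, so that each firing field has a nearest neighbor in every other population. He speculated that the two requirements together favor the triangular grid, and left the analysis open.

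With four populations the argument cannot be completed, since four populations can also be interlaced on the square lattice. We show that the count is too low, and that the corrected count does complete the argument for centrally symmetric tuning curves. This class includes sinusoids, their products, the usual sum of three cosines, and lattices of round bumps. For such curves, six or fewer populations cannot always tell forward from backward (Theorem 2). Seven can compute every small step exactly, while keeping nearly optimal Fisher information (Theorem 3). Seven is also the largest number of populations that can be interlaced in the plane, and only the triangular lattice achieves it (Theorem 4).

The lower bound is a short application of a theorem of Hopf. Most of the work is in the construction, which gives $4d-1$ populations in every dimension $d\ge2$. We first reduce the ambiguities of the code to finitely many pairs of locations. We then distort the terrain near these locations, so that any two steps with the same signal are the same vector.

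**Related work:** Decoding from changes in activity is also discussed by Moazzezi [8]. We know of no published lower bound, or exact decoder, for the architecture of [9]. Other accounts of the triangular grid optimize a measure of quality, such as resolution [7], the number of cells [12], or preservation of distances [13]; see [2] for a review.

Two works are closer to ours. Rebecca et al. [10] obtain the triangular pattern as the most economical code for trajectories by sequences of active cells. Their cells are binary, their space is discretized, and their decoder sees both successive states. Schøyen et al. [11] assume the three-cosine tuning curve and find that seven hexagonally arranged phases give a conformal isometry. That tuning curve cannot perform our task with any number of phases (Section 3).

On the mathematical side, Harrison [5] proved that every $d$-manifold has an immersion in $\mathbb R^{4d-1}$ with no parallel tangent lines at distinct points. We use his local condition, (G1) below, and the same critical dimension count. His theorem does not apply to our problem, because the symmetries force parallel tangents. We also use Gromov's convex integration [3].

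## 2 Too few populations confuse forward with backward

Let $d\ge 2$. An *arrangement* is a pair of lattices $\Lambda\subset\Lambda'$ in $\mathbb R^d$. Its *populations* are the elements of the group $G=\Lambda'/\Lambda$, and $m$ denotes their number. The arrangement is *interlaced* if every nonzero coset of $\Lambda$ contains a shortest nonzero vector of $\Lambda'$. The planar and spatial examples of [9] are of this kind, with $m=4$ and $m=6$.

A *tuning curve* is a continuous real function $\varphi$ on the torus $T=\mathbb R^d/\Lambda$. It is *symmetric* if $\varphi(-x)=\varphi(x)$. The activity at location $x$ is the vector $f(x)\in\mathbb R^m$ with entries $f_a(x)=\varphi(x-a)$, $a\in G$. A step $h$ with midpoint $x$ produces the signal
$$\Delta(x,h)=f(x+h/2)-f(x-h/2).$$
A *decoder* is any function $R:\mathbb R^m\to\mathbb R^d$. It receives $\Delta(x,h)$ and should return $h$.

We need the following classical result [6] (see also [1]), stated here for flat tori.

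**Theorem 1 (Hopf, 1944).** *For every continuous $g:T\to\mathbb R^d$ and every $r>0$, there are $x$ and $h$ with $|h|=r$ and $g(x+h/2)=g(x-h/2)$.*

Applied to $f$ itself, this rules out only $m\le d$. The shifts allow us to apply it to about half of $f$.

**Theorem 2.** *Consider any arrangement, interlaced or not, and any tuning curve $\varphi$. Suppose that either*

*(a) $\varphi$ is symmetric and $m\le 2d+2$, or*

*(b) $m$ is even and $m\le 2d$.*

*Then for every $r>0$ there are $x,y,h$ with $|h|=r$ and $\Delta(x,h)=\Delta(y,-h)$. Consequently every decoder errs by at least $r$ on some step of length $r$.*

*Proof.* (a) Put $g(x)=f(x)-f(-x)$. By symmetry, $g_a(x)=\varphi(x-a)-\varphi(x+a)$, so $g_{-a}=-g_a$. Thus $g$ takes values in a subspace of dimension at most $\lfloor (m-1)/2\rfloor\le d$. The equality given by Theorem 1 rearranges to $\Delta(x,h)=\Delta(-x,-h)$.

(b) Let $c\in G$ have order two, and put $g(x)=f(x)+f(x+c)$. Then $g_{a+c}=g_a$, so $g$ takes values in a subspace of dimension $m/2\le d$. Theorem 1 gives $\Delta(x,h)=-\Delta(x+c,h)=\Delta(x+c,-h)$.

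In either case a decoder gives the same answer for two steps at distance $2r$ from each other. ∎

An error of $r$ is what one gets by ignoring the signal and answering zero. Part (b) covers both predictions of [9], whatever the shape of the tuning curve.

## 3 The Plane

For $d=2$, Theorem 2(a) demands seven populations. Are seven enough? They are not enough for the familiar curve $\sum_{j=1}^3\cos(k_j\cdot x)$, where $k_1+k_2+k_3=0$. Take $h$ perpendicular to $k_3$, and choose $b$ with $k_1\cdot b=\pi$ and $k_2\cdot b=-\pi$. Then $\Delta(x,h)=\Delta(x+b,-h)$, however many shifts are used.

Nevertheless, curves uniformly close to a multiple of this one do work. Let $Z\subset\mathbb R^m$ be the space of vectors whose entries sum to zero, and let $Q$ be the orthogonal projection onto $Z$. The next theorem is proved in Section 4.

**Theorem 3.** *Let $d\ge2$, and let $G$ be cyclic of order $m=4d-1$. Let $\varphi^*$ be any smooth symmetric tuning curve, and let $\varepsilon>0$. There is a smooth symmetric tuning curve $\varphi$ with the following properties.*

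*(i) For some $r_0>0$ and some Lipschitz decoder $R$, we have $R(\Delta(x,h))=h$ for all $x$ and all $|h|\le r_0$.*

*(ii) For all $x$ and $v$, we have $(1-\varepsilon)|v|\le|Q\,Df(x)v|\le|Df(x)v|\le|v|$.*

*(iii) For some $\kappa>0$, we have $|\varphi/\kappa-\varphi^*|<\varepsilon$ everywhere.*

By (i), noise in the signal causes an error at most proportional to its size. Adding a constant to $\varphi$ makes the rates positive without changing any signal.

Property (ii) concerns sensitivity, the objective in [9]. Any two interlaced populations are the same distance apart. So if the covariance $C$ of the Gaussian noise depends only on distance, its off-diagonal entries are equal. Suppose that they are nonnegative and that $C$ is nonsingular. Then $Z$ lies in the eigenspace of the smallest eigenvalue $\lambda$ of $C$. Under the power constraint $|Df(x)v|\le|v|$, the Fisher information $(Df\,v)^TC^{-1}(Df\,v)$ in a unit direction $v$ is at most $1/\lambda$. For $\varepsilon<1$, our curve attains at least $(1-\varepsilon)^2/\lambda$, at every location and in every direction.

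The two bounds $2d+3$ and $4d-1$ coincide when $d=2$, and this determines the lattice. Identify the plane with $\mathbb C$ and put $\omega=e^{i\pi/3}$.

**Theorem 4.** *For an interlaced arrangement in the plane, the following are equivalent.*

*(a) For some symmetric tuning curve and some $r>0$, some decoder errs by less than $r$ on every step of length $r$.*

*(b) There are exactly seven populations.*

*(c) Up to similarity, $\Lambda'=\mathbb Z[\omega]$ and $\Lambda=(3-\omega)\mathbb Z[\omega]$. In particular, both lattices are triangular.*

*(d) For some smooth symmetric tuning curve, a Lipschitz decoder computes every sufficiently small step exactly.*

*Proof.* The shortest vectors of a planar lattice make angles of at least $60^\circ$ with one another. So there are at most six of them, and interlacing gives $m\le7$. By Theorem 2, (a) implies (b).

If $m=7$, there are six shortest vectors, so we may take $\Lambda'=\mathbb Z[\omega]$. Identify $G$ with $\mathbb Z/7$ so that $1\mapsto1$, and let $\omega\mapsto c$. The shortest vectors $\pm1,\pm\omega,\pm(\omega-1)$ must represent all nonzero residues, which forces $c=3$ or $c=5$. The corresponding kernels are $(3-\omega)\mathbb Z[\omega]$ and its mirror image. This proves (c).

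Under (c), the group $G$ is cyclic of order $|3-\omega|^2=7$, so Theorem 3 gives (d). Clearly (d) implies (a). ∎

```
      B   C   D   E   F   G   A
    F   G   A   B   C   D   E   F
      D   E   F   G   A   B   C
    A   B   C   D   E   F   G   A
```
*Figure 1: The seven interlaced populations.*

A lower bound of five would not have been enough to select the lattice. The map $(n_1,n_2)\mapsto n_1+2n_2 \bmod m$ interlaces the square lattice for both $m=4$ and $m=5$.

## 4 Computing the displacement exactly

We now prove Theorem 3. Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $d$. It suffices to obtain (i) and (iii) with both norms in (ii) equal to $(1+O(\eta))|v|$, since we can then rescale $\varphi$. After a linear change of coordinates within $\eta$ of the identity, we may assume that $\Lambda'\subset\mathbb Q^d$.

Let $H$ be the group of maps $\gamma x=\sigma_\gamma x+c$ of $T$, where $\sigma_\gamma=\pm1$ and $c\in G$. It permutes the coordinates of $\mathbb R^m$ by $(P_\gamma z)_a=z_{\gamma^{-1}a}$. A map $f:T\to\mathbb R^m$ comes from a symmetric tuning curve, namely $\varphi=f_0$, exactly when it is *equivariant*:
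$$f(\gamma x)=P_\gamma f(x).$$
We call a field $\beta$ of vectors or matrices *covariant* if $\beta(\gamma x)=\sigma_\gamma P_\gamma\beta(x)$. The derivative of an equivariant map is covariant.

Elements with $\sigma_\gamma=-1$ are called *reflections*. Since $m$ is odd, a reflection $\rho$ fixes exactly one element of $G$. The $\pm1$ eigenspaces of $P_\rho$ therefore satisfy
$$\dim V_\rho^+=2d,\qquad \dim V_\rho^-=2d-1,\qquad V_\rho^-\subset Z.$$
A point of $T$ is *special* if some reflection fixes it. That reflection is then unique. All other points are *ordinary*, and they have trivial stabilizers. Let $\rho_0x=-x$, and let $B=\frac12\Lambda/\Lambda$ be its fixed set. Every orbit of special points meets $B$ exactly once, again because $m$ is odd.

### Removing Hopf's obstruction

The proof of Theorem 2(a) suggests that the odd part of $f$ should be an immersion. Let $\Omega$ be the set of $m\times d$ matrices $M$ such that

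- for some matrix $O$ with orthonormal columns in $Z$, every column of $M-O$ is shorter than $\eta$; and
- $(I-P_\rho)M$ is injective for every reflection $\rho$.

This set is open and invariant under $M\mapsto\pm P_\gamma M$. The first condition defines a connected open set, and the second removes an algebraic set of codimension $d\ge2$. So $\Omega$ is path connected.

Every orthonormal frame in a space $V_\rho^-$ belongs to $\Omega$. Indeed, if $z\in V_\rho^-\cap V_{\rho'}^+$, then $P_{\rho\rho'}z=-z$. Since $\rho\rho'$ has odd order, $z=0$. Fix such a frame $A_0$ in $V_{\rho_0}^-$.

We also need the following property.

> $(*)$ Fix $M\in\Omega$ and let only its $i$th column vary. Among the values that keep the matrix in $\Omega$, the connected component of the original column has a convex hull containing all vectors shorter than $\eta$.

To see this, let $S$ be the sphere of unit vectors in $Z$ orthogonal to the other $d-1$ columns of $O$. The open $\eta$-neighborhood of $S$ is connected and contains the original column. Its convex hull contains all vectors shorter than $\eta$. The injectivity conditions remove finitely many linear subspaces of codimension $d\ge2$. What remains is open, connected and dense in that neighborhood, so it has the same convex hull.

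The next lemma is the basic lemma of convex integration [3], with the symmetry that we need.

**Lemma 5.** *Let $W\subset T\times\mathbb R^m$ be open and invariant under $(x,z)\mapsto(\gamma x,\sigma_\gamma P_\gamma z)$. Let $\beta$ and $g$ be covariant vector fields, with $\beta$ continuous and $g$ smooth. Suppose that $\beta(x)$ lies in the fiber $W_x$, and that $g(x)$ lies in the convex hull of its component in $W_x$. Then there is a smooth $\Gamma:T\times\mathbb R/\mathbb Z\to\mathbb R^m$ with*
$$\Gamma(x,t)\in W_x,\qquad \int_0^1\Gamma(x,t)\,dt=g(x),\qquad \Gamma(\gamma x,\sigma_\gamma t)=\sigma_\gamma P_\gamma\Gamma(x,t),$$
*and with $\Gamma(\cdot,0)$ as close to $\beta$ as desired.*

*Proof.* For each $x_0$, choose a path in $W_{x_0}$ that starts at $\beta(x_0)$ and has $g(x_0)$ in the interior of its convex hull. Its translate by $\beta(x)-\beta(x_0)$ has the same properties for $x$ in a small ball about $x_0$. Transport these paths to the disjoint $G$-translates of the ball.

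Take a $G$-invariant cutoff $\tau$, supported in these balls and equal to $1$ near $x_0$. Travel a fraction $\tau(x)$ of the path and return. This gives a loop based at $\beta(x)$ for every $x\in T$, constant outside the balls. Concatenating finitely many such families gives a continuous $G$-covariant family $\Gamma_1(x,\cdot)$ of based loops in $W_x$, each with $g(x)$ in the interior of its convex hull.

The function
$$\xi\mapsto\int_0^1 e^{\xi\cdot(\Gamma_1(x,t)-g(x))}\,dt$$
is strictly convex and tends to infinity with $|\xi|$, uniformly in $x$. Its minimizer is therefore unique and continuous in $x$. Reparametrize each loop so that time is spent in proportion to the integrand at the minimizer. The gradient vanishes there, so the resulting $G$-covariant loops $\Gamma_0$ have mean $g(x)$.

Now put $\Gamma(x,t)=\Gamma_0(x,2t)$ for $0\le t\le\frac12$, and $\Gamma(x,t)=-P_{\rho_0}\Gamma_0(-x,-2t)$ for $-\frac12\le t\le0$. Both halves are based at $\beta(x)$ and have mean $g(x)$, and the required symmetry holds. Finally, convolve in $(x,t)$ with a narrow even kernel, and add a small smooth function of $x$ to restore the mean. ∎

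**Lemma 6.** *There are $\kappa>0$ and a smooth equivariant $f$ such that $Df(x)\in\Omega$ for all $x$, the columns of $Df(b)-A_0$ are shorter than $\eta$ for all $b\in B$, and $|f_0-\kappa\varphi^*|<\eta\kappa$.*

*Proof.* We first find a continuous covariant field $A:T\to\Omega$ that equals $A_0$ on $B$. Since $G$ is cyclic, some continuous homomorphism $T\to\mathbb R/\mathbb Z$ is injective on $G$. Let $\theta$ be twice this homomorphism. It is still injective on $G$, and it vanishes on $B$.

Through $\theta$, the group $H$ acts on the circle as the dihedral group with fundamental arc $[0,\frac1{2m}]$. The ends of the arc are fixed by $\rho_0$ and by another reflection $\rho_1$. Parametrize by this arc a path in $\Omega$ from $A_0$ to an orthonormal frame in $V_{\rho_1}^-$. The path extends covariantly to the circle. Composing it with $\theta$ gives $A$. Write $a_1,\dots,a_d$ for the columns of $A$.

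We turn these columns into derivatives one at a time. Let $F_0$ be the activity map of $\kappa\varphi^*$, with $\kappa$ so small that all $|\partial_jF_0|<\eta$. We construct smooth equivariant maps $F_i$ such that, everywhere,
$$(\partial_1F_i,\dots,\partial_iF_i,a_{i+1},\dots,a_d)\in\Omega,\qquad |\partial_jF_i|<\eta\ \text{ for } j>i. \tag{1}$$
Given $F_{i-1}$, let $W_x$ be the set of replacements for the $i$th column that keep its matrix in $\Omega$. By $(*)$, Lemma 5 applies with $\beta=a_i$ and $g=\partial_iF_{i-1}$. Put
$$F_i(x)=F_{i-1}(x)+\frac1N\int_0^{Nx_i}\bigl(\Gamma(x,t)-g(x)\bigr)\,dt,$$
where $N$ is large and $Nx_i$ is an integer for all $x\in\frac12\Lambda'$.

The integral has period one in its upper limit, so $F_i$ is defined on $T$. The symmetry of $\Gamma$ makes it equivariant. As $N\to\infty$, the quantities
$$\partial_iF_i-\Gamma(x,Nx_i),\qquad F_i-F_{i-1},\qquad \partial_jF_i-\partial_jF_{i-1}\quad(j\ne i)$$
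tend to zero uniformly. Thus (1) holds for large $N$. At $b\in B$ we have $\Gamma(b,Nb_i)=\Gamma(b,0)$, which can be made arbitrarily close to the $i$th column of $A_0$. Take $f=F_d$. ∎

### Isolating the ambiguities

The conclusions of Lemma 6 survive small $C^1$ perturbations. So they hold on a nonempty open subset $\mathcal U$ of the space $\mathcal F$ of equivariant trigonometric polynomials of degree at most $n$, once $n$ is large. Every $f\in\mathcal U$ is an immersion.

For large $n$, we can also prescribe $Df$ and $D^2f$ independently at any three points in distinct orbits. The only restriction is that at a point fixed by $\rho$, they take values in $V_\rho^-$ and $V_\rho^+$ respectively. To do this, interpolate on the full orbits and average over $H$. The degree needed does not depend on the points. Indeed, if $\ell_1,\dots,\ell_d$ is a basis of the dual lattice of $\Lambda$, then the factor $\bigl(\sum_j(1-\cos2\pi\ell_j(x-p))\bigr)^2$ has zero 2-jet at $p$ and vanishes nowhere else.

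Write $E_x$ for the image of $Df(x)$. Distinct points $x,y$ are *partners* if $E_x\cap E_y\ne0$. They are *twins* if the same reflection fixes both. Twins are always partners, since their tangent spaces lie in a common space of dimension $2d-1$. On the manifold $X=T\times T\times S^{2d-1}$, which has dimension $m$, define
$$\Psi_0(x,y,v,w)=Df(x)v-Df(y)w.$$

**Lemma 7.** *Almost every $f\in\mathcal U$ has the following properties.*

*(G1) $D^2f(x)(u,v)\notin E_x$ for all $x$ and all nonzero $u,v$.*

*(G2) Partners that are not twins are ordinary and lie in different orbits.*

*(G3) There are finitely many pairs of ordinary partners, and the derivative of $\Psi_0$ is invertible at every zero lying over such a pair.*

*(G4) No ordinary point has two partners.*

*Proof.* We use a standard dimension count. Suppose that a failure always has a witness in a semialgebraic set of dimension $k$, and that each witness imposes more than $k$ independent linear conditions on $f$, depending semialgebraically on the witness. Then the failing maps form a null set in $\mathcal F$.

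(G1) At an ordinary point, a failure reads $D^2f(x)(u,v)=Df(x)p$ with $|u|=|v|=1$. This imposes $4d-1$ conditions, and the witness $(x,u,v,p)$ has $4d-2$ parameters. At a special point, a failure requires $D^2f(x)(u,v)=0$. This imposes $2d$ conditions, with $2d-2$ parameters.

(G2) There are three cases to exclude.

- *One point is special and the other ordinary.* The equation $\Psi_0=0$ imposes $m$ conditions, with $3d-1$ parameters.

- *The points are fixed by different reflections $\rho,\rho'$.* A vector in $V_\rho^-\cap V_{\rho'}^-$ is fixed by the translation $\rho\rho'$, whose order is at least three, and is negated by $P_\rho$. This intersection therefore has dimension at most $m/6<d$. Requiring $Df(x)v$ to lie in it imposes at least $d$ conditions, with $d-1$ parameters.

- *The points are ordinary, and $y=\gamma x$.* Then $Df(x)v=P_\gamma Df(x)w$ for some nonzero $v,w$. If $v,w$ are independent, this imposes $m$ conditions, with $3d-1$ parameters. Otherwise $Df(x)v$ is a real eigenvector of $P_\gamma$, and the witness $(x,v)$ has $2d-1$ parameters. If $\gamma$ is a translation, the eigenvalue is $1$, and its eigenspace has codimension at least $2m/3>2d-1$. If $\gamma$ is a reflection, the eigenspace of $-1$ has codimension $2d$, and the eigenvalue $1$ is excluded because $Df(x)\in\Omega$.

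(G3) Restrict $\Psi_0$ to ordinary $x,y$ in different orbits. At each such point of $X$, the linear map $f\mapsto\Psi_0(x,y,v,w)$ is onto $\mathbb R^m$. By parametric transversality, zero is a regular value for almost every $f$. The zero set is then discrete and semialgebraic, hence finite.

(G4) Suppose that $Df(x)v=Df(y)w$ and $Df(x)v'=Df(y')w'$ for distinct partners $y,y'$ of an ordinary point $x$. By (G2), both are ordinary and lie outside the orbit of $x$. If $y,y'$ are in different orbits, the $2m$ conditions are independent, as we see by varying $Df(y)$ and $Df(y')$. If they are in the same orbit, (G2) gives $E_y\cap E_{y'}=0$. Then $v,v'$ are independent, and we vary $Df(x)$ instead. In both cases there are $8d-2$ conditions and at most $3d+2(2d-1)=7d-2$ parameters. ∎

### Making the ambiguities harmless

Fix $f$ as in Lemma 7. To treat steps of positive length, extend $\Psi_0$ to the family
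$$\Psi_s(x,y,v,w)=\frac{\Delta(x,sv)-\Delta(y,sw)}{s}=\int_{-1/2}^{1/2}\bigl(Df(x+tsv)v-Df(y+tsw)w\bigr)\,dt,$$
which is smooth and even in $s$. We will replace $f$ by $f\circ\chi$, where $\chi$ is a diffeomorphism of $T$ commuting with $H$. We first prescribe $\chi$ near the points that have partners.

*Ordinary partners.* By Lemma 7, partnership matches finitely many orbits in disjoint pairs. From each pair of orbits choose partners $x_0,y_0$, and choose a zero of $\Psi_0$ over them. By (G3), this zero continues uniquely to a smooth curve $(x(s),y(s),v(s),w(s))$ of zeros of $\Psi_s$. By uniqueness the curve is even in $s$. Hence the curves $p(s)=x(s)+sv(s)/2$ and $q(s)=y(s)+sw(s)/2$ satisfy
$$f(p(s))-f(p(-s))=f(q(s))-f(q(-s)). \tag{2}$$
Rescale $s$ so that the nonzero vector $Df(x_0)p'(0)=Df(y_0)q'(0)$ has length one. Then $p'(0)$ and $q'(0)$ have length $1+O(\eta)$. Fix a unit vector $e$, and require for small $s$ that
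$$\chi(x_0+se)=p(s),\qquad \chi(y_0+se)=q(s). \tag{3}$$
Explicitly, for $u\perp e$ put $\chi(x_0+se+u)=p(s)+Mu$, where $M$ is a positive multiple of a rotation with $Me=p'(0)$. Such a rotation exists because $d\ge2$. Do the same at $y_0$.

*Twins.* Let $L=A_0^T$, so that $LP_{\rho_0}=-L$. For $b\in B$, the map $u\mapsto Lf(b+u)$ is odd and has derivative $I+O(\eta)$ at zero. Use its local inverse to define $\chi$ near $b$, so that
$$Lf(\chi(b+u))=u\quad\text{for small }u. \tag{4}$$
This germ commutes with $\rho_0$.

*Extension.* Each prescribed germ fixes its center, which we take as the origin, and has derivative $M_0$ there within $O(\eta)$ of $SO(d)$. Join $M_0$ to $I$ by a smooth path $M_t$ within $O(\eta)$ of $SO(d)$. Choose a smooth $\tau:[0,\infty)\to[0,1]$ that vanishes near zero, equals one beyond a given small radius, and has $|r\tau'(r)|$ as small as we wish. This is possible because $\int_0 dr/r$ diverges.

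The derivative of $u\mapsto M_{\tau(|u|)}u$ stays within $O(\eta)$ of $SO(d)$. Add the nonlinear part of the germ, cut off radially at a much smaller radius. This changes the derivative by an arbitrarily small amount. The result is a local diffeomorphism of $\mathbb R^d$ that equals the identity outside a small ball, so it is a diffeomorphism. It is odd if the germ is odd.

Transport these maps by $H$, using disjoint balls, and let $\chi$ be the identity elsewhere.

From now on, $f$ denotes $f\circ\chi$. This map is equivariant. It satisfies (iii) if $\eta$ and the balls are small, and both norms in (ii) are $(1+O(\eta))|v|$. By the chain rule, (G1)–(G4) still hold. The partners are unchanged, because $\chi$ fixes them.

It remains to prove (i). We claim that there is a constant $K$ such that
$$|v-w|\le K\,|\Psi_s(x,y,v,w)| \tag{5}$$
on all of $X$, for all small $s$. By compactness, it suffices to prove this near each point $\zeta_0=(x_0,y_0,v_0,w_0)$ of $X$. It is immediate if $\Psi_0(\zeta_0)\ne0$. Otherwise there are three cases.

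1. *The points coincide.* Write $u=x-y$. As $x,y\to x_0$ and $s\to0$, the integral formula gives
$$\Psi_s=D^2f(x_0)(u,v)+Df(x_0)(v-w)+o\bigl(|u||v|+|v-w|\bigr).$$
By (G1) and the injectivity of $Df(x_0)$, the sum of the first two terms has length at least $c\,(|u||v|+|v-w|)$ for some $c>0$. This gives (5).

2. *The points are twins.* By equivariance we may assume that both lie in $B$. Near them, (4) gives $L\Psi_s=v-w$, and hence (5).

3. *The points are ordinary partners.* By (2), (3) and equivariance, $\Delta(x_0,se)=\Delta(y_0,se)$ for all small $s$. By (G3), $E_{x_0}\cap E_{y_0}$ is a line. Therefore $(v_0,w_0)=\pm(e,e)/\sqrt2$, and $\Psi_s(\zeta_0)=0$ for all small $s$. The derivative of $\Psi_0$ at $\zeta_0$ is invertible, so $|\Psi_s(\zeta)|\ge c\,\mathrm{dist}(\zeta,\zeta_0)$ for $\zeta$ near $\zeta_0$ and small $s$. Since $v_0=w_0$, we also have $|v-w|\le2\,\mathrm{dist}(\zeta,\zeta_0)$. This gives (5).

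Multiplying (5) by $|s|$, we obtain an $r_0>0$ such that
$$|h-k|\le K\,|\Delta(x,h)-\Delta(y,k)|\qquad\text{for all }x,y\text{ and all }|h|,|k|\le r_0.$$
So the rule $\Delta(x,h)\mapsto h$ is well defined and Lipschitz on the signals of these steps. By Kirszbraun's theorem it extends to a Lipschitz decoder on $\mathbb R^m$. This proves Theorem 3. ∎

## 5 Discussion

Does the need to compute displacement explain the triangular grid? In the architecture of [9], and for symmetric tuning curves, it does. Computation requires at least seven populations, interlacing allows at most seven, and the single remaining arrangement works.

In three dimensions the same requirements leave more freedom. Theorem 2 demands at least nine populations for symmetric curves. This rules out every interlaced arrangement on the cubic lattice, which has only six shortest vectors. On the other hand, consider the lattices with quadratic forms
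$$q_t(n)=n_1^2+n_2^2+n_3^2-n_1n_2-n_1n_3+2t\,n_2n_3,\qquad 0\le t\le\tfrac12 .$$
The forms $q_0$ and $q_{1/2}$ are positive definite and integer valued, so $q_t\ge1$ on nonzero integer vectors. Equality holds at $e_1,e_2,e_1+e_2,e_3,e_1+e_3$. The map $n\mapsto n_1+2n_2+4n_3\bmod 11$ sends these vectors to $1,2,3,4,5$. Each of these lattices thus carries eleven interlaced populations, and Theorem 3 applies to all of them. For $0\le t\le\frac14$ they have distinct Gram determinants $\frac12+\frac t2-t^2$, so they are pairwise dissimilar. The least number of populations for exact decoding with symmetric curves in space is therefore nine, ten or eleven. We do not know which.

Our results have three limitations. First, the lower bound concerns decoders that see only the change in rates, as in [9]. Second, the construction is an existence proof. Its sensitivity comes from fine ripples on the prescribed pattern, and we have no useful bounds on $r_0$ or on the Lipschitz constant. Third, Theorem 4 assumes central symmetry. Without that assumption four populations still fail, but we leave open whether five or six can succeed.
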